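# The Simes–Hotelling test without normality: asymptotic validity up to a sample size ratio of $2+\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simes–Hotelling test of Frostig and Benjamini compares two $p$-dimensional samples by applying the Hotelling test to $B$ random subsets of $m$ coordinates and combining the normal-theory p-values. We ask for which designs it is valid whatever the distribution of the data. Suppose that the $n$ observations are exchangeable, that both sample sizes and $n-m$ are of order $n$, that $\log(nB)=o(m^{1/3}/\log^2m)$, and that $\alpha<1/2$. We prove that the worst-case type I error tends to $\alpha$ if the larger sample is at most $2+\sqrt3$ times the smaller. No condition is placed on moments or on the dependence between coordinates. At any larger limiting ratio the worst-case error stays above $\alpha$, and for independent Cauchy coordinates it tends to one if $B$ and $p/m$ diverge. For data with a density, a leverage correction restores the asymptotic level. We also show that the exponent $1/3$ cannot be increased, and that equal means are not enough. For two Gaussian samples of size $m$ with proportional, unequal covariances, the type I error tends to one, even with the Krishnamoorthy–Yu adjustment.

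## 1 Introduction

Consider two samples $X_1,\dots,X_{n_X}$ and $Y_1,\dots,Y_{n_Y}$ in $\mathbb R^p$, where $p$ may exceed $n=n_X+n_Y$. To detect a shift between them, Frostig and Benjamini [8] draw subsets $S_1,\dots,S_B$ of $m$ coordinates, independently and uniformly. They run a Hotelling test on each subset and combine the results by the Simes test. Their theory is for Gaussian data, and for other data they propose a much more expensive permutation version.

We ask when the permutations can be dispensed with. Let $Z$ be the $n\times p$ matrix of pooled observations. The null hypothesis is that of the permutation test,

$$H_0:\ \text{the rows of } Z \text{ are exchangeable}. \tag{1.1}$$

It covers two independent samples from any common distribution, and a randomized experiment in which the treatment has no effect. The answer turns out to depend on the ratio of the sample sizes.

### 1.1 Hotelling $T^2$ test

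Code the group labels by $x\in\mathbb R^n$, with $x_i=\sqrt{n_Y/n_X}$ in the first sample and $x_i=-\sqrt{n_X/n_Y}$ in the second. Then

$$\sum_i x_i=0,\qquad x_i^2=1+\gamma x_i,\qquad \gamma=\frac{n_Y-n_X}{\sqrt{n_Xn_Y}}. \tag{1.2}$$

Let $H=I-\mathbf 1\mathbf 1^\top/n$, and let $P_S$ be the projection onto the span of the columns of $HZ$ indexed by $S$. On the $F$ scale, the Hotelling statistic of $S$ is $\frac{n-1-m}{m}\frac{R_S}{1-R_S}$, and its p-value is $p_S$, where

$$R_S=\frac{x^\top P_Sx}{n},\qquad p_S=P\Big\{\mathrm{Beta}\Big(\frac m2,\frac{n-1-m}2\Big)\ge R_S\Big\}. \tag{1.3}$$

We use (1.3) as the definition also when the sample covariance matrix is singular.

Box and Watson [3] and Mardia [11] computed the permutation variance of such statistics. It departs from the normal-theory variance by a product of two kurtosis measures, one for the data and one for the design. Here the latter is essentially $\gamma^2-2$, which vanishes at the ratio $2+\sqrt3$. The constant in our title is therefore implicit in their formulas.

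In growing dimension, Calhoun [4] corrected the regression $F$ test using leverages. Pan and Zhou [13] and Li, Pan and Zhou [10] studied one-sample Hotelling statistics for matrices with i.i.d. entries. For symmetric entries, [10] shows that the $F$ approximation holds exactly when the leverages are asymptotically equal. All these results concern a single statistic.

### 1.2 Simes test

The Simes combination [17] of the ordered subset p-values is

$$SH_{m,B}=\min_{1\le k\le B}\ \frac{B\,p_{(k)}}{k},$$

and $H_0$ is rejected when $SH_{m,B}\le\alpha$. The Simes test is valid for one-sided Gaussian statistics with nonnegative correlations [16, 1]. The argument in [8] combines this fact with a multivariate central limit theorem. It does not address a growing number of subsets, such as the recommended $B=p\log p$.

Later work also assumes normality. Wei [19] bounds the level of the Simes test by $e\alpha$ for arbitrarily overlapping chi-square tests with known covariance. Ouyang et al. [12] analyze a Cauchy combination of a fixed number of projected Hotelling tests, and examine non-Gaussian data by simulation. The earlier random subspace test of Thulin [18] avoids normality by using permutations.

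Under (1.1) the p-values need not be uniform, and two subset statistics can be negatively correlated. Moreover, the Simes rule uses tail probabilities as small as $\alpha/B$. Matching a variance therefore does not settle the question.

Section 2 states the validity theorem and the approximation behind it. Section 3 considers how large $B$ may be. Section 4 treats strongly unbalanced samples and unequal covariance matrices. The proofs are in the supplementary material.

## 2 Validity of the test

All of $n_X,n_Y,m,B$ and $p\ge m$ may depend on $n$, and limits are taken as $n\to\infty$.

**Condition A.** For some $\varepsilon>0$, each of $n_X$, $n_Y$ and $n-m$ is at least $\varepsilon n$. In addition, $L=\log(nB)$ satisfies $L\log^2L=o(m^{1/3})$.

The second requirement holds if $\log(nB)=o(m^{1/3}/\log^2m)$. With the defaults $m=n/2$ and $B=p\log p$ of [8], it allows $\log p=o(n^{1/3}/\log^2n)$.

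Let $r_n=\max(n_X/n_Y,\,n_Y/n_X)$. Note that $r_n\le2+\sqrt3$ if and only if $\gamma^2\le2$.

**Theorem 2.1.** Assume Condition A and fix $0<\alpha<1/2$. Let $\alpha_n$ be the supremum of $P(SH_{m,B}\le\alpha)$ over all distributions of $Z$ satisfying (1.1).

1. If $r_n\le2+\sqrt3$ for all large $n$, then $\alpha_n\to\alpha$.
2. If $\liminf r_n>2+\sqrt3$, then $\liminf\alpha_n>\alpha$, even if the supremum is restricted to i.i.d. rows.
3. If $\liminf r_n>2+\sqrt3$, $B\to\infty$ and $p/m\to\infty$, then $P(SH_{m,B}\le\alpha)\to1$ when the entries of $Z$ are i.i.d. standard Cauchy.

The theorem follows from an approximation that holds for a fixed data matrix. Say that $Z$ is in *general position* if every $m$ columns of $HZ$ are linearly independent. This holds almost surely when $Z$ has a density. Put

$$\xi=\frac m{n-1},\qquad M=m(1-\xi),\qquad A_S=P_S-\xi H,\qquad Q_S=\frac{x^\top A_Sx}{\sqrt{2M}}=\frac{n(R_S-\xi)}{\sqrt{2M}}.$$

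On symmetric matrices define the positive semidefinite bilinear form

$$K(A,\tilde A)=\frac1M\Big\{\sum_{i\ne j}A_{ij}\tilde A_{ij}+\frac{\gamma^2}2\sum_iA_{ii}\tilde A_{ii}\Big\}.$$

In general position $\operatorname{tr}A_S^2=M$, so

$$v_S:=K(A_S,A_S)=1+\Big(\frac{\gamma^2}2-1\Big)h_S,\qquad h_S=\frac1M\sum_i\Big((P_S)_{ii}-\frac mn\Big)^2\in[0,1]. \tag{2.1}$$

Let $v$ and $\bar A$ be the averages of $v_S$ and $A_S$ over all subsets of size $m$, and let $c=K(\bar A,\bar A)$. By Jensen's inequality, $0\le c\le v$. With independent standard normal variables $N_0,\dots,N_B$, define

$$G_b=\sqrt c\,N_0+\sqrt{v-c}\,N_b,\qquad b=1,\dots,B. \tag{2.2}$$

Let $\psi_B(\alpha;v,c)$ be the probability that the level $\alpha$ Simes test rejects on the p-values $\bar\Phi(G_b)$, where $\bar\Phi$ is the normal upper tail. For $v=1$ this is the equicorrelated model studied in [7].

**Theorem 2.2.** Assume Condition A and fix $0<\alpha_-<\alpha<\alpha_+<1$. Let $P^*$ denote probability over the random subsets and a uniform permutation of the labels, with $Z$ fixed. Uniformly over all $p\ge m$ and all $Z$ in general position,

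$$\psi_B(\alpha_-;v,c)-o(1)\ \le\ P^*(SH_{m,B}\le\alpha)\ \le\ \psi_B(\alpha_+;v,c)+o(1).$$

Thus the data affect the limiting permutation distribution through only two numbers. The random sampling of coordinates is responsible for this. Two particular subsets can have $P_{S'}=H-P_S$, and then $Q_{S'}=-Q_S$. But replacing one coordinate changes $P_S$ by a matrix of rank at most two. The covariance of two randomly drawn statistics therefore concentrates at $c$, which is a squared seminorm and cannot be negative.

## 3 Considerations for choosing $B$

A larger $B$ takes the Simes thresholds further into the tail, where skewness eventually matters. The exponent $1/3$ in Condition A cannot be increased in Theorem 2.1(1).

**Proposition 3.1.** Let $n$ be even, $p=n$, $m=n/2$ and $n_X=\lceil n/(3+\sqrt3)\rceil$, so that $r_n\le2+\sqrt3$. Let $Z$ be a uniformly random permutation matrix. If $\log B\ge n^{1/3}\log n$, then $P(SH_{m,B}\le\alpha)\to1$ for every $\alpha\in(0,1)$.

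This example lies at the critical ratio. We do not determine the largest permissible $B$ at smaller ratios.

## 4 Extensions

### 4.1 Strongly unbalanced samples

The excess variance in (2.1) can be computed from the leverages. In the spirit of [3, 4], replace $R_S$ in (1.3) by

$$\tilde R_S=\xi+\frac{R_S-\xi}{\sqrt{\max(1,v_S)}},$$

and call the resulting Simes combination $\widetilde{SH}_{m,B}$. It uses no permutations, and it equals $SH_{m,B}$ when $r_n\le2+\sqrt3$.

**Theorem 4.1.** Assume Condition A and fix $0<\alpha<1/2$. Then $P(\widetilde{SH}_{m,B}\le\alpha)\le\alpha+o(1)$, uniformly over all distributions satisfying (1.1) under which $Z$ is almost surely in general position.

### 4.2 Unequal covariance matrices

For unequal covariances, [8] replaces the Hotelling test by the test of Krishnamoorthy and Yu [9]. Write $(n_1,n_2)=(n_X,n_Y)$, $V_1=\hat\Sigma_X/n_1$, $V_2=\hat\Sigma_Y/n_2$ and $V=V_1+V_2$, all computed on the subset. The statistic $T^{2*}=(\bar X-\bar Y)^\top V^{-1}(\bar X-\bar Y)$ is referred to

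$$\frac{\nu m}{\nu-m+1}F_{m,\nu-m+1},\qquad \nu=\frac{m+m^2}{\sum_{i=1}^2\big\{\operatorname{tr}[(V_iV^{-1})^2]+[\operatorname{tr}(V_iV^{-1})]^2\big\}/(n_i-1)}. \tag{4.1}$$

It is stated in [8] that asymptotic validity carries over to this version. At the recommended subset size it does not, even for balanced Gaussian samples.

**Proposition 4.2.** Let $n_X=n_Y=m$, with any $p\ge m$ and $B\ge1$. Let the samples be independent and Gaussian, with equal means and positive definite covariances $\Sigma_X=\kappa\Sigma_Y$ for a fixed $\kappa\ne1$. Then $P(SH_{m,B}\le\alpha)\to1$ for every $\alpha\in(0,1)$, whether the p-values come from (1.3) or from (4.1).

For $\kappa=2$, the proof shows that $T^{2*}/m$ tends to about $2.121$, while the reference distribution (4.1), divided by $m$, concentrates at about $2.061$. The gap is small, so the error should grow slowly. This agrees with the block covariance simulations in [8], which use this design. The reported type I errors are 0.015–0.030, 0.035–0.055 and 0.057–0.074 for 20, 50 and 100 observations per group.

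## Conclusions

Under Condition A, and at levels below $1/2$, the Simes–Hotelling test needs neither normality nor permutations to be asymptotically valid, provided that the smaller group holds at least $1/(3+\sqrt3)\approx21.13\%$ of the observations. The table summarizes the results under these assumptions.

| Null hypothesis | Design | Limiting type I error |
|---|---|---|
| Exchangeable rows | Ratio at most $2+\sqrt3$ | At most $\alpha$ |
| Exchangeable rows | Larger limiting ratio | Can be one |
| Exchangeable rows, general position | Any bounded ratio, corrected test | At most $\alpha$ |
| Equal Gaussian means, proportional unequal covariances | $n_X=n_Y=m$ | One |

These statements are asymptotic, and our error bounds are too crude to certify the level in small samples.

# Supplementary Materials

## S1 Lemmas

In this section Condition A holds and $n$ is large. The letter $C$ denotes constants depending only on $\varepsilon$ and the fixed significance levels. Thus $M\asymp m$, $L\le\sqrt m$, and $|\gamma|,|x_i|\le C$. We write $|\cdot|_s$ for vector norms and $\|\cdot\|_{L^r}$ for moment norms. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

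Call a symmetric matrix $A$ *admissible* if $A\mathbf1=0$, $\operatorname{tr}A=0$, $\|A\|\le1$ and $\|A\|_F^2\le M$. In general position every $A_S$ is admissible.

The Gaussian approximation combines a smoothed maximum and interpolation, as in [5], with exchangeable pairs, as in [14].

**Lemma S1.** Let $Z$ be in general position and let $\Omega$ be the covariance matrix of (2.2). With probability at least $1-1/n$ over the subsets,

$$\max_{b,b'}\big|K(A_{S_b},A_{S_{b'}})-\Omega_{bb'}\big|\le C\sqrt{L/m}.$$

*Proof.* Suppose that $S$ and $S'$ differ in one element. Both $P_S$ and $P_{S'}$ equal $P_{S\cap S'}$ plus a rank one projection, so $\|A_S-A_{S'}\|_*\le2$. Since $\sum_i|A_{ii}|\le\|A\|_*$, we also have

$$|K(A,\tilde A)|\le C\|A\|_*\|\tilde A\|/m. \tag{S1}$$

Hence replacing one element of $S$ changes $K(A_S,A_S)$ by at most $C/m$. The same holds for $K(A_S,\tilde A)$ whenever $\|\tilde A\|\le1$.

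Draw the elements of $S$ one at a time. Two possible values of the next draw can be coupled by transposing them, which changes the final set in at most one element. The Doob martingale of each function above thus has $m$ increments bounded by $C/m$. By Azuma's inequality, the function is within $C\sqrt{L/m}$ of its mean except with probability $e^{-4L}$.

Apply this to $K(A_{S_b},A_{S_b})$, with mean $v$, and to $K(A_{S_b},\bar A)$, with mean $c$. For $b\ne b'$, apply it to $K(A_{S_b},A_{S_{b'}})$ given $S_{b'}$, with mean $K(\bar A,A_{S_{b'}})$. A union bound finishes the proof. ∎

For $z\in\mathbb R^B$, let $s(z)$ be the Simes combination of $\bar\Phi(z_1),\dots,\bar\Phi(z_B)$.

**Lemma S2.** Fix $0<\alpha_1<\alpha<\alpha_2<1$ and let $Q=(Q_{S_b})_{b\le B}$. For large $n$, whatever the values of the $R_{S_b}$,

$$\{s(Q)\le\alpha_1\}\subset\{SH_{m,B}\le\alpha\}\subset\{s(Q)\le\alpha_2\}.$$

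*Proof.* By Stirling's formula, the Beta density in (1.3) at $u$ equals

$$\frac{1+o(1)}{u(1-u)}\sqrt{\frac M{4\pi}}\ \exp\Big[-\frac{n-1}2\Big\{\xi\log\frac\xi u+(1-\xi)\log\frac{1-\xi}{1-u}\Big\}\Big].$$

Put $u=\xi+t\sqrt{2M}/n$. For $|t|\le4\sqrt L$ the exponent is $-t^2/2+O(|t|^3/\sqrt m+t^2/n)=-t^2/2+o(1)$. The standardized density is therefore $1+o(1)$ times the normal density, uniformly on this range.

This density is log-concave, so its mass outside the range is $O(e^{-8L})$. Its upper tail is consequently $(1+o(1))\bar\Phi(t)$, uniformly for $t\le2\sqrt L$. Hence, for every $k\le B$, its upper $k\alpha/B$ quantile lies between $\bar\Phi^{-1}(k\alpha_2/B)$ and $\bar\Phi^{-1}(k\alpha_1/B)$. This gives both inclusions. ∎

**Lemma S3.** Fix $0<\alpha_1<\alpha_2<1$. There are a smooth function $f$ on $\mathbb R^B$, a number $\Theta\le C\sqrt L\log L$ and probability vectors $\omega(z)$ such that

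$$\mathbf 1\{s(z)\le\alpha_1\}\le f(z)\le\mathbf 1\{s(z)\le\alpha_2\},$$

and the following hold.

- (a) $\sum_{b,b'}|\partial_b\partial_{b'}f(z)|\le C\Theta^2$.
- (b) $|\nabla^3f(z)[h,k,k]|\le C\Theta^3\sum_b\omega_b(z)(|h_b|^3+|k_b|^3)$ for all $h,k\in\mathbb R^B$.
- (c) $\omega(z')\le e^2\omega(z)$ coordinatewise when $|z-z'|_\infty\le1/\Theta$.

*Proof.* Let $\hat F(t)=\#\{b:z_b\ge t\}/B$, so that $1/s(z)=\sup_t\hat F(t)/\bar\Phi(t)$. Let $t_k=\bar\Phi^{-1}(k\alpha_1/B)$ and $\tau=2\sqrt L$. For large $n$, $|t_k|\le\tau-2$ for all $k\le B$. The normal hazard is at most $2\tau$ on $[-\tau,\tau]$, so log-concavity gives

$$\bar\Phi(t+u)\le e^{2\tau|u|}\,\bar\Phi(t)\qquad(|t|\le\tau,\ u\in\mathbb R). \tag{S2}$$

For a small constant $\eta>0$, put $\delta=\eta/\tau$, $\lambda=\tau/\eta^2$ and $\mathcal T=\delta\mathbb Z\cap[-\tau,\tau]$. Let $\zeta$ have the logistic distribution function $\sigma(u)=1/(1+e^{-u})$. For $t\in\mathcal T$ define

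$$U_t(z)=\frac{\sum_b\sigma(\lambda(z_b-t))}{B\,\bar\Phi(t)}=\frac{E\hat F(t+\zeta/\lambda)}{\bar\Phi(t)}.$$

By (S2), $U_t\le Ee^{2\eta^2|\zeta|}/s(z)$. If $s(z)\le\alpha_1$, then $\hat F(t_k)\ge\bar\Phi(t_k)/\alpha_1$ for some $k$. A grid point $t\in[t_k-2\delta,t_k-\delta]$ then has $U_t\ge\sigma(1/\eta)e^{-4\eta}/\alpha_1$.

Let $\theta=(\alpha_1/\alpha_2)^{1/3}$, and fix $\eta$ so that $\sigma(1/\eta)e^{-4\eta}\ge\theta$ and $Ee^{2\eta^2|\zeta|}\le1/\theta$. Let $\beta$ be the least integer with $|\mathcal T|\theta^\beta\le1/2$. Since $|\mathcal T|\le CL$, we have $\beta\le C\log L$. Set

$$U=\sum_{t\in\mathcal T}(\alpha_1U_t/\theta)^\beta,\qquad\Theta=\beta\lambda.$$

Then $U\ge1$ when $s\le\alpha_1$, and $U\le1/2$ when $s>\alpha_2$. Take $f=\chi(U)$, where $\chi$ is a fixed smooth nondecreasing function equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.

Expanding the powers gives $U=\sum_\iota e^{\phi_\iota}$, where $\iota=(t,b_1,\dots,b_\beta)$ and

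$$\phi_\iota(z)=\text{constant}+\sum_{l=1}^\beta\log\sigma(\lambda(z_{b_l}-t)).$$

Let $\omega^\iota$ be the empirical distribution of $b_1,\dots,b_\beta$, and define $\omega(z)=\sum_\iota e^{\phi_\iota(z)}\omega^\iota/U(z)$. The mixed derivatives of $\phi_\iota$ vanish. The first three derivatives of $\log\sigma$ are bounded by one, so $|\partial_b^j\phi_\iota|\le\Theta^j\omega^\iota_b$ for $j=1,2,3$.

It follows that $\sum_b|\partial_bU|\le\Theta U$ and $\sum_{b,b'}|\partial_b\partial_{b'}U|\le2\Theta^2U$. Hölder's inequality, applied first under $\omega^\iota$ and then to the sum over $\iota$, gives

$$|\nabla^jU[h^1,\dots,h^j]|\le5\,\Theta^jU\prod_{l=1}^j\Big(\sum_b\omega_b(z)|h_b^l|^3\Big)^{1/3},\qquad j=1,2,3.$$

The derivatives of $\chi$ vanish for $U\ge1$, so the chain rule gives (a) and (b). Finally, each $\phi_\iota$ changes by at most one when $|z-z'|_\infty\le1/\Theta$, which gives (c). ∎

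Now let $x$ be uniformly permuted. For a function $F$ of $x$, let $D_{ij}F$ be its change when $x_i$ and $x_j$ are swapped, and put

$$\Gamma(F,\tilde F)=\frac1{2n}\sum_{i<j}D_{ij}F\,D_{ij}\tilde F.$$

For an admissible $A$ with diagonal $a$ and off-diagonal part $A^\circ$, define

$$q=x^\top Ax=x^\top A^\circ x+\gamma a^\top x,\qquad g=\frac n{2(n-1)}\big(x^\top A^\circ x+2\gamma a^\top x\big).$$

The second expression for $q$ uses (1.2) and $\operatorname{tr}A=0$. A tilde marks the same quantities for a second admissible matrix $\tilde A$.

**Lemma S4.** For every function $F$, $E[qF]=E\,\Gamma(g,F)$. Moreover, with probability at least $1-e^{-6L}$,

$$\max_{i<j}|D_{ij}q|\le C\sqrt L,\qquad\frac1n\sum_{i<j}\big(|D_{ij}q|^3+|D_{ij}g|^3\big)\le Cm, \tag{S3}$$

$$\big|\Gamma(g,\tilde q)-2MK(A,\tilde A)\big|\le C\sqrt{mL}. \tag{S4}$$

*Proof.* Let $\mathcal D=n^{-1}\sum_{i<j}D_{ij}$. Swaps preserve the law of $x$, so $E\,\Gamma(g,F)=-E[F\,\mathcal Dg]$. Since $\sum_i x_i=0$,

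$$\mathcal Dx_i=-x_i,\qquad\mathcal D(x_ix_j)=-\frac{2(n-1)x_ix_j+x_i^2+x_j^2}n\quad(i\ne j).$$

Using $A^\circ\mathbf1=-a$, we get

$$\mathcal D(x^\top A^\circ x)=-\frac{2(n-1)}nx^\top A^\circ x+\frac{2\gamma}na^\top x.$$

Hence $\mathcal Dg=-q$, which proves the identity.

For the bounds, put $y=A^\circ x$, $w=y+\gamma a$ and $u=2y+\gamma a$. Also put $\Lambda=\operatorname{diag}(1+\gamma x_i/2)$ and $J=w^\top\Lambda\tilde u$. We first show that, with probability at least $1-e^{-6L}$, the bounds

$$|y|_\infty\le C\sqrt L,\qquad|y|_2^2+|y|_3^3\le Cm,\qquad|a^\top x|+|x^\top y|\le C\sqrt{mL} \tag{S5}$$

hold for both matrices, and

$$|J-2MK(A,\tilde A)|\le C\sqrt{mL}. \tag{S6}$$

Temporarily let the $x_i$ be independent, taking the two label values with mean zero and variance one. Conditioning on $\sum_i x_i=0$ recovers the permutation law. This event is the mode of a binomial distribution, so its probability is at least $1/(n+1)$. It therefore suffices to bound the failure probability by $Ce^{-8L}$ under independence. By Markov's inequality, this follows from corresponding bounds in $L^r$ with $r=8L$.

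We use the following inequalities for independent, centered, two-valued variables bounded by $C$, valid for $r\ge2$.

- For a vector $b$, $\|b^\top x\|_{L^r}\le C\sqrt r\,|b|_2$. Also $\|x^\top A^\circ x\|_{L^r}\le C(\sqrt r\|A^\circ\|_F+r\|A^\circ\|)$. These are the Hoeffding and Hanson–Wright inequalities [15].
- If $F\ge0$ is convex and 1-Lipschitz, then $\|F\|_{L^r}\le EF+C\sqrt r$ [2, Chapter 6].
- For any $F$, $\|F-EF\|_{L^r}\le C\sqrt r\,\big\|(\sum_k(\Delta_kF)^2)^{1/2}\big\|_{L^r}$, where $\Delta_kF$ is the change when $x_k$ switches to its other value [2, Chapter 15].

The first item gives the first and third bounds in (S5). The rows of $A^\circ$ have norm at most one, so it also gives $E|y|_s^s\le C\|A^\circ\|_F^2\le Cm$ for $s=2,3,4$. Since $\|A^\circ\|\le2$ and $r\le8\sqrt m$, the second item shows that $|y|_s$ has $L^{2r}$ norm at most $Cm^{1/s}$. The same is true of $|w|_s$ and $|u|_s$, because $|a|_s^s\le m$. This proves (S5).

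The variable $x_i$ is independent of $(w_i,\tilde u_i)$, so

$$EJ=2\sum_{i\ne k}A_{ik}\tilde A_{ik}+\gamma^2a^\top\tilde a=2MK(A,\tilde A).$$

If the switch changes $x_k$ by $d$, then $w_k$ and $\tilde u_k$ do not change, and

$$\Delta_kJ=d(A^\circ\Lambda\tilde u)_k+2d(\tilde A^\circ\Lambda w)_k+2d^2(A^\circ\Lambda\tilde A^\circ)_{kk}+\tfrac\gamma2d\,w_k\tilde u_k.$$

The Euclidean norm of $(\Delta_kJ)_k$ is at most $C(|\tilde u|_2+|w|_2+\sqrt m+|w|_4|\tilde u|_4)$, which has $L^r$ norm at most $C\sqrt m$. The third item now gives (S6).

Return to the permutation law, and suppose that (S5) and (S6) hold. With $d_{ij}=x_i-x_j$,

$$D_{ij}q=-d_{ij}(u_i-u_j)-2A_{ij}d_{ij}^2,\qquad\frac{n-1}nD_{ij}g=-d_{ij}(w_i-w_j)-A_{ij}d_{ij}^2.$$

These formulas and (S5) give (S3).

In $\Gamma(g,\tilde q)$, the terms containing $A_{ij}d_{ij}^2$ or $\tilde A_{ij}d_{ij}^2$ contribute $O(m/\sqrt n)$ by the Cauchy–Schwarz inequality. The factor $n/(n-1)$ contributes $O(m/n)$. By (1.2), $d_{ij}^2=2+\gamma(x_i+x_j)-2x_ix_j$, so the remaining term is

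$$\frac1{2n}\sum_{i<j}d_{ij}^2(w_i-w_j)(\tilde u_i-\tilde u_j)=J-\frac1{2n}\sum_{i,j}\{2+\gamma(x_i+x_j)-2x_ix_j\}w_i\tilde u_j.$$

Since $\mathbf1^\top a=0$ and $\mathbf1^\top y=-a^\top x$, (S5) bounds each of $\mathbf1^\top w$, $x^\top w$, $\mathbf1^\top\tilde u$ and $x^\top\tilde u$ by $C\sqrt{mL}$. The term subtracted from $J$ is thus $O(mL/n)=O(\sqrt{mL})$. Together with (S6), this proves (S4). ∎

**Lemma S5.** Let $A_1,\dots,A_B$ be fixed admissible matrices, and let $Q_b=x^\top A_bx/\sqrt{2M}$. Let $G\sim N(0,\Omega)$, where $\max_{b,b'}|K(A_b,A_{b'})-\Omega_{bb'}|\le C\sqrt{L/m}$. For the function $f$ of Lemma S3,

$$|Ef(Q)-Ef(G)|\le\frac{CL^{3/2}\log^3L}{\sqrt m}=o(1).$$

*Proof.* Take $G$ independent of $x$. Let $W=\sqrt t\,Q+\sqrt{1-t}\,G$ and $\Psi(t)=Ef(W)$ for $0<t<1$. Gaussian integration by parts gives

$$2\Psi'(t)=t^{-1/2}\sum_bE[Q_b\,\partial_bf(W)]-\sum_{b,b'}\Omega_{bb'}E[\partial_b\partial_{b'}f(W)].$$

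Let $\hat g_b=g_b/\sqrt{2M}$, where $g_b$ is the function $g$ for $A_b$. By Lemma S4, $E[Q_b\partial_bf(W)]=E\,\Gamma(\hat g_b,\partial_bf(W))$. Taylor's formula then gives

$$2\Psi'(t)=E\sum_{b,b'}\{\Gamma(\hat g_b,Q_{b'})-\Omega_{bb'}\}\partial_b\partial_{b'}f(W)+\frac{\sqrt t}{4n}E\sum_{i<j}\nabla^3f(W_{ij})[D_{ij}\hat g,D_{ij}Q,D_{ij}Q],$$

where $|W_{ij}-W|_\infty\le|D_{ij}Q|_\infty$.

The bounds (S3) and (S4) hold for all pairs $(A_b,A_{b'})$, except on an event of probability at most $B^2e^{-6L}\le n^{-6}$. Where they hold, Lemma S3(a) bounds the first integrand by $C\Theta^2\sqrt{L/m}$.

On the same event, $|D_{ij}Q|_\infty\le C\sqrt{L/m}\le1/\Theta$. By Lemma S3(b) and (c), the second integrand is at most

$$C\Theta^3\sum_b\omega_b(W)\,\frac1n\sum_{i<j}\big(|D_{ij}\hat g_b|^3+|D_{ij}Q_b|^3\big)\le\frac{C\Theta^3}{\sqrt m}.$$

On the exceptional event, the bounds $|Q_b|,|\hat g_b|\le Cn$ show that both integrands are at most $C\Theta^3n^4$. That event contributes at most $C\Theta^3n^{-2}$. Integrating over $t$ finishes the proof. ∎

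## S2 Proofs of the theorems

**Proof of Theorem 2.2.** Condition on subsets satisfying the bound of Lemma S1, and choose $\alpha'\in(\alpha,\alpha_+)$. Let $f$ be given by Lemma S3 for the levels $(\alpha',\alpha_+)$. By Lemmas S2 and S5, the conditional rejection probability is at most

$$Ef(Q)\le Ef(G)+o(1)\le\psi_B(\alpha_+;v,c)+o(1).$$

For the lower bound, use the levels $(\alpha_-,\alpha')$ with $\alpha'\in(\alpha_-,\alpha)$. The excluded subsets have probability at most $1/n$, and none of the error bounds depends on $Z$ or $p$. ∎

**Proof of Theorem 2.1.** Under (1.1), $P(SH_{m,B}\le\alpha)$ is the expectation over $Z$ of $P^*(SH_{m,B}\le\alpha)$.

*Part 1.* Since $\gamma^2\le2$, (2.1) gives $v\le1$. For $\alpha_+<1/2$ all the Simes thresholds $\bar\Phi^{-1}(k\alpha_+/B)$ are positive. If $v=0$, there is no rejection in model (2.2). Otherwise, a rejection for $G$ implies a rejection for $G/\sqrt v$, which has unit variances and nonnegative correlations. The Gaussian Simes inequality [16, 1] gives $\psi_B(\alpha_+;v,c)\le\alpha_+$. By Theorem 2.2,

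$$P^*(SH_{m,B}\le\alpha)\le\alpha+o(1),$$

uniformly over $Z$ in general position.

For any other $Z$, take matrices $Z_k\to Z$ in general position, with $n$ fixed. Pass to a subsequence along which every $P_S(Z_k)$ converges. The range of the limit contains that of $P_S(Z)$. Hence $\lim_kSH_{m,B}(Z_k)\le SH_{m,B}(Z)$ for every labeling and every choice of subsets. For any $\alpha'>\alpha$,

$$P^*\{SH_{m,B}(Z)\le\alpha\}\le\liminf_kP^*\{SH_{m,B}(Z_k)\le\alpha'\}.$$

Letting $n\to\infty$ and then $\alpha'\downarrow\alpha$ gives $\limsup\alpha_n\le\alpha$.

For the reverse inequality, let $\Pi$ be an $m\times p$ matrix all of whose $m\times m$ minors are nonzero. Take $Z=W\Pi$, with $W$ an $n\times m$ standard Gaussian matrix. All the $P_S$ coincide, so $SH_{m,B}$ is exactly uniform and $\alpha_n\ge\alpha$.

*Part 2.* We first show that, for $m$ columns with i.i.d. Cauchy entries, $h_S\ge h_0$ with probability tending to one, for a constant $h_0>0$.

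Say that row $i$ *dominates* a column $w$ if $|w_i|\ge K_2n$ and $\sum_{k\ne i}w_k^2\le K_1^2n^2$. The variable $n^{-2}\sum_kw_k^2$ is bounded in probability, so we can fix $K_1$ such that the second event has probability at least $1/2$. Fix $K_2=4K_1/\sqrt\varepsilon$. Each row then dominates a given column with probability at least $\rho/n$, for some constant $\rho>0$. These events are disjoint for different rows.

If row $i$ dominates $w$, then $Hw/w_i$ is within $n^{-1/2}+K_1/K_2$ of the coordinate vector $e_i$. Hence $1-(P_S)_{ii}\le\varepsilon/2$, and so $(P_S)_{ii}-m/n\ge\varepsilon/2$.

Reveal the $m$ columns in turn. At every stage at least $\varepsilon n$ rows have not yet dominated a column, so the next column supplies a new dominating row with probability at least $\rho\varepsilon$. With probability tending to one there are at least $\rho\varepsilon m/2$ such rows. We may therefore take $h_0=\rho\varepsilon^3/8$.

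Now let $Z=W\Pi$ with $W$ i.i.d. Cauchy. The rows of $Z$ are i.i.d., and all the $P_S$ coincide. Since $\liminf\gamma^2>2$, there is $\delta>0$ such that $c=v\ge1+\delta$ with probability tending to one. Theorem 2.2, with $\alpha_-\uparrow\alpha$, gives

$$\liminf P(SH_{m,B}\le\alpha)\ge\bar\Phi\Big(\frac{\bar\Phi^{-1}(\alpha)}{\sqrt{1+\delta}}\Big)>\alpha.$$

*Part 3.* Let $Z$ have i.i.d. Cauchy entries. By the bound just proved and Markov's inequality, at least half of all subsets have $h_S\ge h_0$, with probability tending to one. On that event $v\ge1+\delta$ for some constant $\delta>0$.

The matrix $EP_S$ is invariant under permutations of the observations, annihilates $\mathbf1$ and has trace $m$. Thus $EA_S=0$. Given $S$ and $S'$, replace the shared columns in $S'$ by independent copies. This changes $A_{S'}$ by at most $2|S\cap S'|$ in nuclear norm and makes it independent of $A_S$. By (S1),

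$$|EK(A_S,A_{S'})|\le C|S\cap S'|/m.$$

Averaging over $S$ and $S'$ gives $Ec\le Cm/p\to0$. Since $c\ge0$, it tends to zero in probability.

Fix $\alpha_-<\alpha$ and choose $t>0$ with $\bar\Phi(t/\sqrt{1+\delta})>2\bar\Phi(t)/\alpha_-$. If $v\ge1+\delta$, $c\to0$ and $B\to\infty$, then the proportion of the $G_b$ exceeding $t$ is at least $\bar\Phi(t)/\alpha_-$ with probability tending to one. This forces $s(G)\le\alpha_-$. Hence $\psi_B(\alpha_-;v,c)\to1$ in probability, and Theorem 2.2 completes the proof. ∎

**Proof of Theorem 4.1.** Along any subsequence with $\gamma^2\le2$, Theorem 2.1 applies. If $\gamma^2>2$, then $1\le v_S\le C$, and the matrices $A_{S_b}/\sqrt{v_{S_b}}$ are admissible. On the event of Lemma S1, their Gram matrix under $K$ is within $C\sqrt{L/m}$ of $\Omega/v$, entrywise.

Apply Lemmas S2, S3 and S5 to these matrices, as in the proof of Theorem 2.2. For every $\alpha_+\in(\alpha,1)$,

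$$P^*(\widetilde{SH}_{m,B}\le\alpha)\le\psi_B(\alpha_+;1,c/v)+o(1)\le\alpha_++o(1).$$

Average over $Z$ and let $\alpha_+\downarrow\alpha$. ∎

## S3 Proofs of the propositions

**Proof of Proposition 3.1.** Here $\gamma>0$ and $\gamma^2=2+O(1/n)$. Each subset of columns selects a uniformly random half of the rows, independently for the $B$ draws. Let $u$ be the mean of $x$ over that half, so that its mean over the other half is $-u$.

The regression of $x$ on the selected columns and an intercept fits the selected rows exactly. By (1.2), the residual sum of squares is $\frac n2(1-\gamma u-u^2)$. Thus

$$R_S=\tfrac12(1+\gamma u+u^2).$$

The possible values of $u$ are spaced $O(1/n)$ apart. Choose one with $u\sim n^{-1/3}\sqrt{\log n}$, so that $nu^3\sim\log^{3/2}n$ and $nu^4\to0$. Let $\pi=n_X/n$, let $d=u\sqrt{\pi(1-\pi)}$, and let $\mathcal H$ be the binary entropy in natural units. The entropy bounds for binomial coefficients show that the hypergeometric probability $\mu$ of this value satisfies

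$$\mu\ge(n+1)^{-2}\exp\Big[-\frac n2\{2\mathcal H(\pi)-\mathcal H(\pi+d)-\mathcal H(\pi-d)\}\Big]\ge n^{-C}e^{-nu^2/2}.$$

The last step holds because the expression in braces is $u^2+O(u^4)$.

The Beta density in (1.3) at $t$ is at most $n^C\{4t(1-t)\}^{n/4-3/2}$. The p-value $p^*$ corresponding to $u$ therefore satisfies

$$p^*\le n^Ce^{-n(\gamma u+u^2)^2/4}\le n^Ce^{-nu^2/2-\gamma nu^3/2}.$$

It follows that $p^*/\mu\to0$. Also $B\mu\to\infty$, since $nu^2/2\sim\frac12n^{1/3}\log n$. With probability tending to one, at least $B\mu/2$ of the p-values equal $p^*$, and then $SH_{m,B}\le2p^*/\mu\to0$. ∎

**Proof of Proposition 4.2.** Fix a subset. By affine invariance we may assume that $\bar X-\bar Y\sim N(0,I_m)$ and

$$V_i=\frac{a_i}{m-1}\sum_{k=1}^{m-1}w_{ik}w_{ik}^\top,\qquad a_1=\frac\kappa{1+\kappa},\quad a_2=\frac1{1+\kappa}.$$

Here the $w_{ik}$ are independent standard Gaussian vectors, independent of $\bar X-\bar Y$. Put $g=\operatorname{tr}(V^{-1})/m$ and $t_i=\operatorname{tr}(V_iV^{-1})/m$, so that $t_1+t_2=1$. Let $V_{ik}$ be $V$ with the term in $w_{ik}$ removed.

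The smallest singular value of an $N\times m$ standard Gaussian matrix is at least $\sqrt N-\sqrt m-t$, except with probability $e^{-t^2/2}$ [6]. Taking $N=2m-3$ shows that $\|V^{-1}\|$ and all the $\|V_{ik}^{-1}\|$ are bounded by a constant, with probability tending to one. By eigenvalue interlacing, $\operatorname{tr}V_{ik}^{-1}=mg+O(1)$ on this event.

The Hanson–Wright inequality now gives, uniformly in $i$ and $k$,

$$\rho_{ik}:=\frac{a_i}{m-1}w_{ik}^\top V_{ik}^{-1}w_{ik}=a_ig+o_P(1),\qquad\frac{T^{2*}}m=g+o_P(1).$$

By the Sherman–Morrison formula,

$$t_i=\frac1m\sum_k\frac{\rho_{ik}}{1+\rho_{ik}}=\frac{a_ig}{1+a_ig}+o_P(1).$$

Since $g$ is bounded in probability, the equation $t_1+t_2=1$ forces $a_1a_2g^2\to1$. Thus, in probability,

$$\frac{T^{2*}}m\to g_0:=\frac1{\sqrt{a_1a_2}}>2,\qquad t_i\to\frac{\sqrt{a_i}}{\sqrt{a_1}+\sqrt{a_2}}.$$

The eigenvalues of $V_iV^{-1}$ lie in $[0,1]$, so

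$$\frac m\nu=t_1^2+t_2^2+O(1/m)\to\frac{g_0}{g_0+2}.$$

The reference distribution (4.1), divided by $m$, therefore concentrates at $1+g_0/2<g_0$. For equal sample sizes, the unscaled pooled Hotelling statistic also equals $T^{2*}$. Its reference distribution, divided by $m$, concentrates at $2<g_0$.

In both cases the subset p-value tends to zero in probability, and its distribution is the same for every subset. By Markov's inequality, at least half of the $B$ p-values are at most $\alpha/2$, with probability tending to one. The Simes test then rejects. ∎
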